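# A SHORT PROOF OF ROBUST COMPOSITE RECOVERY FOR TWO-COMPONENT MIXED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SARP-P estimator of Anonymous (2026) recovers two regression vectors from unlabeled Gaussian measurements with inlier noise and adversarial response outliers. Its original analysis gives each empirical objective its own concentration argument and reconciles the errors through a system of constants. We prove the same guarantees from two facts about the sample: an upper bound on its covariance, and a uniform count of the rows on which two linear forms are large. The counts show that the inliers carry almost all of the available second moment, so the outliers need no further probabilistic analysis. Initialization then reduces to elementary geometry, and local growth follows directly from the two factors of the product residual. The estimator and all constants in the conclusions are unchanged. The argument also removes a logarithmic factor from the sample size and permits a coarser grid.

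## 1 INTRODUCTION

In two-component mixed linear regression (MLR), each response is generated by one of two unknown coefficient vectors, and the label is hidden. The robust problem adds noise and allows an adversary to overwrite a small fraction of the responses after seeing the data.

Anonymous (2026), called the source paper below, introduced the three-stage estimator SARP-P for this problem. Its main result, Theorem 4.1, gives correct initialization and quadratic convergence to a noise floor. Its Theorem 4.2 extends the guarantee to the polished output. Because the stages share one sample, all estimates must be uniform. The source paper obtains six uniform properties by excluding eight bad events. This takes four purpose-built covering nets, a bound on the largest covariate norm, and a union bound over outlier sets, in addition to a covariance bound and slab counts.

We show that the covariance bound and the slab counts suffice. We also shorten the deterministic argument, which now has a single small parameter. No result of the source paper is assumed.

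### 1.1 Related Work

**Robust mixed regression.** Shen & Sanghavi (2019) treat response outliers without stochastic inlier noise, and Chen et al. (2018) use the quadratic representation of the two-component model. The source paper contains the only earlier proof of the SARP-P guarantees that we know. From it we take the estimator, the statements, and the order of the stages. We also follow its population identity for the spectral matrix, its small-ball treatment of the clipped score, its reduction of large errors to outliers, and its median argument for polishing. Each is proved again here.

**Composite optimization.** Quadratic convergence from linear growth and a quadratically accurate model goes back to Burke & Ferris (1995). We use the form of Duchi & Ruan (2019), who also obtain growth in phase retrieval from a two-direction small-ball count, adapting Mendelson (2014).

**Counts and moments.** Koltchinskii & Mendelson (2015) bound empirical second moments from below by integrating uniform tail counts. Zhu et al. (2019) use halfspace discrepancies in robust estimation. Our Lemma B.3 combines such counts with a classical principle: weak convergence together with convergence of second moments gives uniform integrability of the squares. The treatment of outliers in absolute-loss regression is standard (see Karmalkar & Price, 2018). The spectral step uses the Stein identity behind principal Hessian directions (Li, 1992) and the interpretation of a leading eigenvector as a best-fitting line (Pearson, 1901).

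### 1.2 Main Contributions

- **One moment lemma.** Lemma B.3 deduces every empirical estimate from the counts and the covariance bound. It replaces the four nets, the row-norm bound, and the union bound over outlier sets.
- **Direct initialization.** One loss comparison both bounds the anchor and places it near the true line. One comparison of Rayleigh quotients then places both coefficients near the fitted line. No projected anchor or eigenvector perturbation lemma is needed.
- **Growth without expansion.** We bound the two factors of the observed residual directly. This removes the auxiliary noiseless objective, its Taylor remainder, and the subsequent noise perturbation argument.

## 2 PROBLEM FORMULATION

We use the model of the source paper. Fix distinct $\beta_1^*,\beta_2^*\in\mathbb R^d$ and put $\Delta=\|\beta_1^*-\beta_2^*\|$. The pairs $(x_i,z_i)$, $i\in[n]$, are independent, with $x_i\sim N(0,I_d)$ independent of $z_i\in\{1,2\}$. The proportions $p_j=\mathbb P(z_i=j)$ are at least a supplied $p_0\in(0,1/2]$.

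The errors $\xi_i$ are independent of each other and of these pairs, and $\mathbb P(|\xi_i|>u)\le p_{\rm tail}(u)$ for all $u\ge0$. The responses satisfy

$$y_i=x_i^\top\beta^*_{z_i}+\xi_i\quad(i\notin\mathcal O),\qquad |\mathcal O|\le\lfloor\epsilon n\rfloor,\qquad 0\le\epsilon\le\bar\epsilon<1. \tag{1}$$

The set $\mathcal O$ and the responses on it are arbitrary and may depend on the entire sample.

For $\theta=(\beta_1,\beta_2)\in\mathbb R^{2d}$, the error $\mathcal E(\theta)$ is the Euclidean distance to the nearer of $(\beta_1^*,\beta_2^*)$ and $(\beta_2^*,\beta_1^*)$.

We write $\mathbb E_n$ for an average over rows, $\mathbb P_n$ for a fraction of rows, and $\|f\|_n=(\mathbb E_nf^2)^{1/2}$. Row indices are usually omitted. Put $\Lambda=\|\mathbb E_nxx^\top\|_{\rm op}$ and $m=n-\lfloor\bar\epsilon n\rfloor$.

## 3 THE COMPOSITE ESTIMATOR

This section recalls the three stages of SARP-P. For a parameter $a\in(0,1]$, its constants are

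$$c_\tau=\frac1{32},\qquad C_\tau=\frac{144}{\sqrt{p_0}},\qquad \mu=\frac{p_0}{2048(aC_\tau+34)}. \tag{2}$$

### 3.1 Segment initialization

The anchor $b$ is any minimizer of $\mathbb E_n|y-x^\top b|$. The scale $\tau$ is the order statistic of rank $1+\lceil(1-p_0/2)(n-1)\rceil$ among the values $|y_i-x_i^\top b|$. Initialization fails if $\tau=0$. Otherwise, let $\hat v$ be a unit leading eigenvector of

$$\widehat{\mathbf T}=\mathbb E_n\Big[g\Big(\frac{y-x^\top b}{\tau}\Big)(xx^\top-I_d)\Big],\qquad g(s)=1-e^{-s^2/2}.$$

Let $\mathcal G$ be the uniform grid dividing $[-2\tau/c_\tau,2\tau/c_\tau]$ into $\lceil4/(c_\tau\delta_{\rm g})\rceil$ intervals. Its spacing is at most $\delta_{\rm g}\tau$. The initial pair $\theta_0$ minimizes

$$V(\beta_1,\beta_2)=\mathbb E_n\min\{|y-x^\top\beta_1|,\ |y-x^\top\beta_2|,\ \tau\}$$

over $\beta_1,\beta_2\in b+\mathcal G\hat v$.

### 3.2 Normalized composite iteration

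Set $\overline L=\Lambda/(a\tau)$ and $r=\mu/(16\overline L)$, and let $\Omega$ be the closed ball of radius $r$ about $\theta_0$. At $\theta_t=(\beta_{1,t},\beta_{2,t})$, let $I_t$ contain the $m$ rows with smallest $\min_j|y_i-x_i^\top\beta_{j,t}|$. Define

$$w_{i,t}=\frac{\mathbb I\{i\in I_t\}}{a\tau+\sum_{j=1}^2|y_i-x_i^\top\beta_{j,t}|},\qquad q_i(\theta)=\prod_{j=1}^2(y_i-x_i^\top\beta_j).$$

With $\ell_t=\|\mathbb E_nw_txx^\top\|_{\rm op}$, the objective and its convex model are

$$F_t(\theta)=\mathbb E_nw_t|q(\theta)|,$$

$$M_t(\theta)=\mathbb E_nw_t\big|q(\theta_t)+\nabla q(\theta_t)^\top(\theta-\theta_t)\big|+\frac{\ell_t}2\|\theta-\theta_t\|^2.$$

The next iterate is any $\theta_{t+1}\in\Omega$ with $M_t(\theta_{t+1})\le\min_\Omega M_t+\eta_t$.

### 3.3 Response polishing

After $T\ge1$ updates, take the median of the $m$ smallest values of $\min_j|y_i-x_i^\top\beta_{j,T}|$, averaging the central two if $m$ is even. Divide it by the standard normal quantile $q_{\rm G}=\Phi^{-1}(3/4)$ to obtain $s_{\rm raw}$. Put $\hat s=\max\{s_{\rm raw},\upsilon\}$, where $\upsilon\ge0$ is a numerical floor.

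SARP-P either returns $\theta_T$ early, for example when $s_{\rm raw}=0$, or computes a proposal $\tilde\theta$ by Huber or Tukey reweighting. It then returns

$$\theta_{\rm out}=\begin{cases}\tilde\theta,&\tilde\theta\in\Omega\text{ and }F_{T-1}(\tilde\theta)\le F_{T-1}(\theta_T)+\hat s,\\ \theta_T,&\text{otherwise.}\end{cases} \tag{3}$$

The guarantee holds for every proposal, so the reweighting rules play no role.

## 4 FINITE-SAMPLE GUARANTEES

The theorems carry the same numbers as in the source paper. The threshold $u\ge0$ is deterministic and is not an input to the estimator.

**Theorem 4.1 (Initialization and composite recovery).** *Fix $p_0\in(0,1/2]$, $a\in(0,1]$, and $0<\delta_{\rm g}\le p_0\mu a/1024$. There are $C,\epsilon_0,s_0>0$, depending only on $p_0$ and $a$, with the following property. Let $\delta\in(0,1/2)$, and suppose that*

$$n\ge C\{d+\log(1/\delta)\},\qquad\bar\epsilon\le\epsilon_0,\qquad u\le s_0\Delta, \tag{4}$$

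*and that*

$$\epsilon+p_{\rm tail}(u)+\sqrt{\frac{\log(2/\delta)}{2n}}\le\bar\epsilon\qquad\text{or}\qquad np_{\rm tail}(u)\le\delta/2. \tag{5}$$

*Then, with probability at least $1-\delta$, the following hold for all outliers permitted by (1).*

*(i) The initializer satisfies $c_\tau\Delta\le\tau\le C_\tau\Delta$ and $\mathcal E(\theta_0)\le r/4$.*

*(ii) For every admissible sequence of updates, the errors $\mathcal E_t=\mathcal E(\theta_t)$ satisfy*

$$\mathcal E_{t+1}\le\frac{\ell_t}\mu\mathcal E_t^2+\frac{6u+\eta_t}\mu,\qquad\ell_t\le\overline L. \tag{6}$$

*If $\eta_t\le(\mu r/2)2^{-2^{t+1}}$ for all $t<T$, then $\mathcal E_t\le r2^{-2^t}+12u/\mu$ for $0\le t\le T$.*

The conclusions are those of the source paper, and two hypotheses are weaker. The original sample size has an extra factor $\log(en/\delta)$, and the original grid requires $\delta_{\rm g}\le p_0\mu ac_\tau/(8192\sqrt2C_\tau)$.

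**Theorem 4.2 (Recovery after polishing).** *Let $P_T=\ell_{T-1}\mathcal E_{T-1}^2+6u+\eta_{T-1}$. Under the hypotheses and on the event of Theorem 4.1, for every proposal and every early return,*

$$\mathcal E(\theta_{\rm out})\le\Big(1+\frac4{q_{\rm G}\mu}\Big)\frac{P_T}\mu+\frac u{q_{\rm G}\mu}+\frac\upsilon\mu. \tag{7}$$

**Proof mechanism.** Integrating uniform counts shows that, in every direction, the inliers contribute second moment at least $1-O(\sqrt\alpha)$, where $\alpha$ is the counting error. The whole sample has second moment at most $1+\alpha$. Only $O(\sqrt\alpha)$ is therefore left for outliers and large projections. This lets us replace the averages in the initializer by Gaussian expectations.

For local growth, consider a typical inlier of the less accurately estimated component. One factor of $q(\theta)$ is at least a constant times $\mathcal E(\theta)$, up to noise. The other, multiplied by the weight, is bounded below. These rows outweigh the outliers. Appendix A lists the standard tools, and Appendices B and C give the full proofs.

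## 5 CONCLUSION

The SARP-P guarantees are deterministic consequences of a covariance bound and a uniform count, both available at sample size linear in $d$. We have not evaluated $C,\epsilon_0,s_0$ numerically. Like the original analysis, ours does not certify the practical parameters used in the source paper's experiments.

## REFERENCES

Anonymous. Robust composite recovery for two-component mixed linear regression. Submission to ICLR 2027, 2026.

James V. Burke and Michael C. Ferris. A Gauss–Newton method for convex composite optimization. *Mathematical Programming*, 71:179–194, 1995.

Yudong Chen, Xinyang Yi, and Constantine Caramanis. Convex and nonconvex formulations for mixed regression with two components: Minimax optimal rates. *IEEE Transactions on Information Theory*, 64(3):1738–1766, 2018.

Kenneth R. Davidson and Stanisław J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

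Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

John C. Duchi and Feng Ruan. Solving (most) of a set of quadratic equalities: Composite optimization for robust phase retrieval. *Information and Inference*, 8(3):471–529, 2019.

Sushrut Karmalkar and Eric Price. Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055, 2018.

Vladimir Koltchinskii and Shahar Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015. arXiv:1312.3580.

Ker-Chau Li. On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association*, 87:1025–1039, 1992.

Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

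Shahar Mendelson. Learning without concentration. In *COLT*, 2014.

Karl Pearson. On lines and planes of closest fit to systems of points in space. *Philosophical Magazine*, 2:559–572, 1901.

Yanyao Shen and Sujay Sanghavi. Iterative least trimmed squares for mixed linear regression. In *NeurIPS*, 2019.

Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, first edition, 2018.

Banghua Zhu, Jiantao Jiao, and Jacob Steinhardt. Generalized resilience and robust statistics. arXiv:1909.08755, 2019.

## A AUXILIARY PROBABILITY RESULTS

Besides Hoeffding's inequality, the proof uses the following textbook results.

**Lemma A.1 (Gaussian operator norm).** *With probability at least $1-\delta$, an $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt d+\sqrt{2\log(1/\delta)}$.*

This is Theorem II.13 of Davidson & Szarek (2001).

**Lemma A.2 (Uniform counts).** *(i) Affine halfspaces cut at most $(eN/(d+1))^{d+1}$ subsets from any $N\ge d+1$ points of $\mathbb R^d$.*

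*(ii) There is a universal $C_0$ such that, for $n$ i.i.d. observations and a class of sets of Vapnik–Chervonenkis (VC) dimension at most $D$, where $D\ge1$, with probability at least $1-\delta$,*

$$\sup_A|\mathbb P_n(A)-\mathbb P(A)|\le C_0\sqrt{D/n}+\sqrt{\log(1/\delta)/(2n)}.$$

Part (i) is in Devroye et al. (1996, Chapter 13). Part (ii) combines Vershynin (2018, Theorem 8.3.23) with the bounded-differences inequality (McDiarmid, 1989). In our application the supremum can be restricted to rational parameters, so it is measurable.

The sharp form of (ii) serves only to remove the logarithm. With the classical VC inequality used in the source paper (Devroye et al., 1996, Theorem 12.5), the same proof gives the original sample size.

## B PROOF OF THEOREM 4.1

We isolate one property of the sample and derive initialization, growth, and the recursion from it.

Dividing the responses, coefficients, errors, $u$, $\eta_t$, and $\upsilon$ by $\Delta$ divides $\tau,r,F_t,M_t,\hat s$, and $\mathcal E$ by $\Delta$, and multiplies $\ell_t$ and $\overline L$ by $\Delta$. Both theorems are invariant under this change. We therefore assume $\Delta=1$ and write $v^*=\beta_1^*-\beta_2^*$, a unit vector.

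### B.1 A regular sample

A *test set* is a set $\{x:|x^\top v|\ge s,\ |x^\top h|\ge t\}$ with $v,h\in\mathbb R^d$ and $s,t\in\mathbb R$. Applied to sets or functions of $x$, the symbols $\mathbb P$ and $\mathbb E$ refer to $x\sim N(0,I_d)$ with all other quantities held fixed.

**Definition B.1.** The sample is *$\alpha$-regular* if $\Lambda\le1+\alpha$ and the rows can be partitioned into $G_1,G_2,B$ so that, for $j=1,2$ and every test set $A$,

$$|y_i-x_i^\top\beta_j^*|\le u\quad(i\in G_j),\qquad\big|\mathbb P_n(G_j\cap\{x\in A\})-p_j\mathbb P(A)\big|\le\alpha. \tag{8}$$

Taking $A=\mathbb R^d$ shows that $\mathbb P_n(B)\le2\alpha$.

**Lemma B.2 (Regularity).** *Let $\alpha\in(0,1)$. Suppose that (5) holds, $\bar\epsilon\le\alpha/2$, and $n\ge C_1\alpha^{-2}\{d+\log(1/\delta)\}$, where $C_1\ge1$ is a sufficiently large universal constant. With probability at least $1-\delta$, the sample is $\alpha$-regular for every permitted choice of outliers.*

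This is the only probabilistic step.

*Proof.* Let $B=\mathcal O\cup\{i:|\xi_i|>u\}$ and $G_j=\{i\notin B:z_i=j\}$. With probability at least $1-\delta/2$, we have $|B|\le\bar\epsilon n$ for every permitted $\mathcal O$. This follows from Hoeffding's inequality under the first alternative in (5), and from a union bound under the second.

Each test set is a fixed Boolean combination of four halfspaces. On $N=30(d+1)$ points, the sets $\{z=j,\ x\in A\}$ therefore cut out at most $2(30e)^{4(d+1)}<2^N$ subsets. Their VC dimension is thus less than $N$.

Apply Lemmas A.1 and A.2, each with failure probability $\delta/4$. They give $\Lambda\le1+\alpha$ and $|\mathbb P_n(z=j,\ x\in A)-p_j\mathbb P(A)|\le\alpha/2$ for all $j$ and $A$. Deleting $B$ changes each frequency by at most $\alpha/2$. ∎

**Convention.** From now on the sample is $\alpha$-regular and $u,\bar\epsilon,1/n\le\alpha$. Constants in $O(\cdot)$ depend only on $p_0$ and $a$. We take $\alpha$ sufficiently small in terms of $p_0$ and $a$, and invoke this finitely many times.

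**Lemma B.3 (Counts and moments).** *Let $j\in\{1,2\}$ and $v,h\in\mathbb R^d$.*

*(i) More than $p_0n/2$ rows of $G_j$ satisfy both $|x^\top v|\ge\|v\|/4$ and $|x^\top h|\ge\|h\|/4$.*

*(ii) If $\|v\|=1$, $k\in\{0,1,2\}$, and $\varphi$ is either $1$ or $g(x^\top h)$, then*

$$\mathbb E_n\big[\mathbb I_{G_j}\varphi|x^\top v|^k\big]=p_j\mathbb E\big[\varphi|x^\top v|^k\big]+O(\sqrt\alpha),\qquad\mathbb E_n\big[\mathbb I_B|x^\top v|^k\big]=O(\sqrt\alpha).$$

*In particular, $1/2\le\Lambda\le2$.*

The lemma is deterministic, so $v$ and $h$ may be computed from the data.

*Proof.* A standard normal variable lies in $(-1/4,1/4)$ with probability less than $1/5$. By (8), the fraction in (i) is at least $3p_0/5-\alpha>p_0/2$.

For (ii), put $Y=|x^\top v|$ and $\bar Y=\min\{Y,\alpha^{-1/4}\}$. We have

$$\varphi\bar Y^k=\int_0^1\!\int_0^{\alpha^{-1/2}}\mathbb I\{\varphi\ge s,\ \bar Y^k\ge t\}\,dt\,ds.$$

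Since $g$ is even and increasing on $[0,\infty)$, every nonempty set in the integrand is a test set. Integrating (8) gives the first estimate for $\bar Y$, with error at most $\sqrt\alpha$. The second holds for $\bar Y$ because $\mathbb P_n(B)\le2\alpha$.

It remains to remove the truncation. In the population, $\mathbb E[Y^2-\bar Y^2]\le\sqrt\alpha\,\mathbb EY^4=3\sqrt\alpha$. The estimate just proved, summed over $j$, gives $\mathbb E_n\bar Y^2\ge\mathbb E\bar Y^2-2\sqrt\alpha\ge1-5\sqrt\alpha$. Hence

$$\mathbb E_n[Y^2-\bar Y^2]\le(1+\alpha)-(1-5\sqrt\alpha)\le6\sqrt\alpha.$$

Since $0\le Y^k-\bar Y^k\le Y^2-\bar Y^2$, replacing $\bar Y$ by $Y$ costs $O(\sqrt\alpha)$ in every term. ∎

### B.2 Localization of the line and its endpoints

We follow the initializer through its anchor, scale, line, and grid search.

**Proposition B.4 (Initialization).** *We have $c_\tau\le\tau\le C_\tau$ and $\mathcal E(\theta_0)\le r/4$.*

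*Proof.* Put $\gamma_j=\beta_j^*-b$ and $S=\|\gamma_1\|+\|\gamma_2\|\ge1$.

**Anchor.** By symmetry, assume $p_1\ge p_2$. The difference $|y-x^\top b|-|y-x^\top\beta_1^*|$ has nonpositive empirical mean, by the choice of $b$. On $G_j$ it is at least $|x^\top\gamma_j|-|x^\top(\beta_j^*-\beta_1^*)|-2u$. On $B$ it is at least $-|x^\top\gamma_1|$. Lemma B.3(ii) with $k=1$ therefore gives

$$p_0(S-1)\le p_1\|\gamma_1\|+p_2\|\gamma_2\|-p_2\le O(\sqrt\alpha)\,S.$$

Thus $S=1+O(\sqrt\alpha)\le2$. Write $\gamma_j=t_jv^*+\gamma_\perp$, where $\gamma_\perp\perp v^*$ and $t_1-t_2=1$. Then

$$S=\|t_1v^*+\gamma_\perp\|+\|-t_2v^*+\gamma_\perp\|\ge\sqrt{1+4\|\gamma_\perp\|^2},$$

so $\|\gamma_\perp\|^2=O(\sqrt\alpha)$.

**Scale.** The rank defining $\tau$ gives

$$\mathbb P_n(|y-x^\top b|>\tau)\le p_0/2\le\mathbb P_n(|y-x^\top b|\ge\tau)+1/n.$$

Some $\gamma_j$ has norm at least $1/2$. By Lemma B.3(i), more than $p_0n/2$ absolute residuals are at least $1/8-u$. Hence $\tau\ge1/8-u\ge c_\tau$.

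Conversely, at least $(p_0/2-3\alpha)n\ge p_0n/4$ rows outside $B$ have absolute residual at least $\tau$. On these rows $\max_j|x^\top\gamma_j|\ge\tau-u$. Therefore $(p_0/4)(\tau-u)^2\le\Lambda S^2\le8$, and $\tau\le6/\sqrt{p_0}\le C_\tau$.

With (2) and $1/2\le\Lambda\le2$, these bounds give

$$\frac{\mu a\tau}{32}\le r\le\frac{\mu a\tau}8,\qquad\mu a\tau\le\frac{p_0}{2048}. \tag{9}$$

In particular, $r<\min\{\tau,1/2\}$ and $1/r=O(1)$.

**Line.** For a unit vector $v$ and any $h$, two Gaussian integrations by parts give

$$\mathbb E\big[g(x^\top h)\{(x^\top v)^2-1\}\big]=(h^\top v)^2\,\mathbb Eg''(x^\top h)=\frac{(h^\top v)^2}{(1+\|h\|^2)^{3/2}},$$

where $g''(s)=(1-s^2)e^{-s^2/2}$. The function $g$ is 1-Lipschitz with values in $[0,1]$. On $G_j$, the weight in $\widehat{\mathbf T}$ is thus within $u/\tau=O(\alpha)$ of $g(x^\top\gamma_j/\tau)$. Lemma B.3(ii) with $k=0,2$ gives, for all unit $v$,

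$$v^\top\widehat{\mathbf T}v=\sum_j\kappa_j(\gamma_j^\top v)^2+O(\sqrt\alpha),\qquad\kappa_j=\frac{p_j\tau}{(\tau^2+\|\gamma_j\|^2)^{3/2}}.$$

Both $\kappa_j$ and $1/\kappa_j$ are $O(1)$. Since $(\gamma_j^\top v)^2=\|\gamma_j\|^2-\operatorname{dist}(\gamma_j,\mathbb Rv)^2$, the inequality $\hat v^\top\widehat{\mathbf T}\hat v\ge v^{*\top}\widehat{\mathbf T}v^*$ becomes

$$\sum_j\kappa_j\operatorname{dist}(\gamma_j,\mathbb R\hat v)^2\le(\kappa_1+\kappa_2)\|\gamma_\perp\|^2+O(\sqrt\alpha)=O(\sqrt\alpha).$$

Each $\beta_j^*$ is therefore within $O(\alpha^{1/4})$ of the line $b+\mathbb R\hat v$.

**Endpoints.** Since $|\gamma_j^\top\hat v|\le2\le2\tau/c_\tau$, each $\beta_j^*$ is within $\delta_{\rm g}\tau/2+O(\alpha^{1/4})$ of a point $\beta_j'\in b+\mathcal G\hat v$. By the choice of $\theta_0$ and Lemma B.3(ii),

$$V(\theta_0)\le\sum_j\mathbb E_n\big[\mathbb I_{G_j}|x^\top(\beta_j'-\beta_j^*)|\big]+u+2\alpha\tau\le\frac{\delta_{\rm g}\tau}2+O(\alpha^{1/4}).$$

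Let $D_j=\min\{\|\beta_{1,0}-\beta_j^*\|,\|\beta_{2,0}-\beta_j^*\|,\tau\}$. Lemma B.3(i), applied to these two difference vectors, gives $V(\theta_0)\ge(p_0/2)(D_j/4-u)$. Using $\delta_{\rm g}\le p_0\mu a/1024$ and (9), we obtain

$$D_j\le\frac{4\delta_{\rm g}\tau}{p_0}+O(\alpha^{1/4})\le\frac r8+O(\alpha^{1/4})\le\frac r6.$$

As $r<\tau$, each true coefficient is within $r/6$ of a block of $\theta_0$. The two blocks are different because $r/3<1=\Delta$. Hence $\mathcal E(\theta_0)\le\sqrt2\,r/6<r/4$. ∎

Relabel the components so that $\theta^*=(\beta_1^*,\beta_2^*)$ is within $r/4$ of $\theta_0$. Then $\theta^*\in\Omega$. The two orderings are $\sqrt2$ apart and $5r/4<1/\sqrt2$, so

$$\mathcal E(\theta)=\|\theta-\theta^*\|\le5r/4\qquad(\theta\in\Omega). \tag{10}$$

### B.3 Uniform growth of the normalized objectives

The next estimate uses only $\theta_t\in\Omega$ and $|I_t|=m$, so it covers all adaptive weights and retained sets.

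**Proposition B.5 (Local growth).** *For every $t$ and every $\theta\in\Omega$,*

$$F_t(\theta)-F_t(\theta^*)\ge8\mu\,\mathcal E(\theta)-2u.$$

*Proof.* Write $\mathcal E=\mathcal E(\theta)$ and $w=w_t$. On a given row, let $R_j$, $R_j^*$, and $R_{j,t}$ be the residual $y-x^\top\beta$ at $\beta=\beta_j$, $\beta_j^*$, and $\beta_{j,t}$, respectively. Put

$$H=\sum_j|R_j-R_j^*|,\qquad K=H+\sum_j|R_{j,t}-R_j^*|.$$

The response cancels in each difference. Thus $\Lambda\le2$, (10), and (9) give

$$\|H\|_n\le2\mathcal E,\qquad\|K\|_n\le5r\le\mu a\tau. \tag{11}$$

Since $w|R_{j,t}|\le1$ and $w\le1/(a\tau)$, every row satisfies

$$w|R_j|\le1+\frac K{a\tau},\qquad w|R_j^*|\le1+\frac K{a\tau}. \tag{12}$$

**Outliers.** We have $q(\theta)-q(\theta^*)=(R_1-R_1^*)R_2+R_1^*(R_2-R_2^*)$. By (12), the Cauchy–Schwarz inequality, and (11),

$$\mathbb E_n\big[\mathbb I_Bw|q(\theta)-q(\theta^*)|\big]\le\mathbb E_n\Big[H\Big(\mathbb I_B+\frac K{a\tau}\Big)\Big]\le2\mathcal E(\sqrt{2\alpha}+\mu)\le3\mu\mathcal E. \tag{13}$$

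**Inliers at the truth.** Outside $B$, one of $|R_1^*|,|R_2^*|$ is at most $u$. Applying (12) to the other gives

$$\mathbb E_n\big[\mathbb I_{B^c}w|q(\theta^*)|\big]\le(1+\mu)u. \tag{14}$$

**Inliers at $\theta$.** By symmetry, assume $\|\beta_1-\beta_1^*\|\ge\mathcal E/\sqrt2$. By Lemma B.3(i), more than $p_0n/2$ rows of $G_1$ satisfy

$$|R_1|\ge\frac{\mathcal E}{4\sqrt2}-u,\qquad Z:=|x^\top v^*|\ge\frac14.$$

At most $\alpha n$ rows lie outside $I_t$. By Markov's inequality, (11), and (9), at most $p_0n/128$ rows have $K>1/16$. After discarding both kinds, at least $p_0n/4$ rows remain.

On each remaining row, $K+2u\le1/8\le Z/2$. Also $|R_1^*|\le u$, and $|R_2^*|$ is within $u$ of $Z$. Consequently $|R_2|\ge Z/2$ and $|R_{1,t}|+|R_{2,t}|\le3Z/2$, so

$$w|R_2|\ge\frac Z{2a\tau+3Z}\ge\frac1{8a\tau+3}\ge\frac{256\mu}{p_0}.$$

All other rows contribute nonnegative terms. Therefore

$$\mathbb E_n\big[\mathbb I_{B^c}w|q(\theta)|\big]\ge64\mu\Big(\frac{\mathcal E}{4\sqrt2}-u\Big)\ge11\mu\mathcal E-64\mu u. \tag{15}$$

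Subtract (13) and (14) from (15), and use $65\mu\le1$. ∎

### B.4 Completion of the main theorem

It remains to compare each convex model with the true pair.

*Proof of Theorem 4.1.* Fix $\alpha=\alpha(p_0,a)$ small enough for the preceding arguments and for $12\alpha/\mu\le r$, which (9) permits. Set $\epsilon_0=\alpha/2$, $s_0=\alpha$, and $C=C_1\alpha^{-2}$. By (4) and Lemma B.2, the convention of Appendix B.1 holds with probability at least $1-\delta$, for all permitted outliers. Proposition B.4 proves (i).

For (ii), the bound $0\le w_{i,t}\le1/(a\tau)$ gives $\ell_t\le\overline L$. The error in linearizing $q$ at $\theta_t$ is $\prod_jx^\top(\beta_j-\beta_{j,t})$. By the arithmetic–geometric mean inequality, its weighted absolute mean is at most $\ell_t\|\theta-\theta_t\|^2/2$. Hence

$$F_t(\theta)\le M_t(\theta)\le F_t(\theta)+\ell_t\|\theta-\theta_t\|^2.$$

Since $\theta^*\in\Omega$, the update rule and (10) give $F_t(\theta_{t+1})\le F_t(\theta^*)+\ell_t\mathcal E_t^2+\eta_t$. Combining this with Proposition B.5, and weakening the constants, yields

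$$\mu\mathcal E(\theta)\le\ell_t\mathcal E_t^2+6u+\eta_t+F_t(\theta)-F_t(\theta_{t+1})\qquad(\theta\in\Omega). \tag{16}$$

Taking $\theta=\theta_{t+1}$ proves (6).

For the rate, put $\rho_t=r2^{-2^t}$ and $f=12u/\mu\le r$. Note that $\rho_t^2/r=\rho_{t+1}$ and $\overline L/\mu=1/(16r)$. We have $\mathcal E_0\le\rho_0$. If $\mathcal E_t\le\rho_t+f$, then (6) and the schedule for $\eta_t$ give

$$\mathcal E_{t+1}\le\frac{\rho_t^2+f^2}{8r}+\frac{f+\rho_{t+1}}2\le\rho_{t+1}+f.$$

Induction completes the proof. ∎

## C PROOF OF THEOREM 4.2

Inequality (16) already controls any accepted proposal, so only the slack $\hat s$ remains to be bounded.

*Proof.* By (3), in every case $\theta_{\rm out}\in\Omega$ and $F_{T-1}(\theta_{\rm out})\le F_{T-1}(\theta_T)+\hat s$. This includes early returns. Applying (16) with $t=T-1$ gives

$$\mu\mathcal E_T\le P_T,\qquad\mu\mathcal E(\theta_{\rm out})\le P_T+\hat s. \tag{17}$$

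Let $U=\max_j|x^\top(\beta_{j,T}-\beta_j^*)|$. Since $\mathbb E_nU^2\le2\mathcal E_T^2$, at most $n/8$ rows have $U>4\mathcal E_T$. Outside $B$, we have $\min_j|y-x^\top\beta_{j,T}|\le u+U$. At least $(7/8-2\alpha)n>n/2$ of these residuals are therefore at most $u+4\mathcal E_T$, and so is the median of all $n$.

Discarding the largest values cannot increase a median. Hence

$$\hat s\le\frac{u+4\mathcal E_T}{q_{\rm G}}+\upsilon\le\frac{u+4P_T/\mu}{q_{\rm G}}+\upsilon.$$

Substituting this bound in (17) proves (7). ∎
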